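\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem*{obs}{Remark}
\newcommand{\bigO}{\mathcal{O}}

\title{One inequality for three regimes:\\ a short proof of the smoothness bounds for RNN training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploding gradients in recurrent neural networks (RNNs) can be measured by the Lipschitz constants of the cost function and of its gradient. Ribeiro, Tiels, Aguirre and Sch\"on bounded the growth of these constants with the sequence length in the contractive, marginal and expansive regimes. In this paper, we derive all six of their bounds from one lemma about a single layer. The lemma follows one number, which bounds the slope and whose cube controls the curvature. The state transition, the output layer and the loss are all instances of it, and the argument does not distinguish between the regimes. In a separate calculation, we determine the exact worst-case rates.
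\end{abstract}

\section{Introduction}

A recurrent network applies the same parameters at every time step, so a small change in them may be amplified many times. The effect on first derivatives is the \textit{exploding gradient problem} \citep{bengio1994,pascanu2013}. \citet{ribeiro2020a} extended the analysis to the curvature of the cost function. For a sequence of length $N$ and a state transition with Lipschitz constant $L_f$, their Theorem~1 bounds the Lipschitz constant of the gradient by $\bigO(L_f^{3N})$, $\bigO(N^3)$ or $\bigO(1)$, according to whether $L_f$ is above, equal to or below one. Their proof expands the output Jacobian into a sum of matrix products, perturbs each factor, and estimates the resulting triple sum in each regime.

Our aim is a simpler proof of the same theorem. The starting point is that these three rates are the orders of growth of a single expression, the cube of
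\begin{equation}\label{eq:G}
G_N=1+L_f+\dots+L_f^N .
\end{equation}
A cubic bound is also easy to propagate. In suitable units, a layer with Lipschitz constant $L$ turns slope $a$ and curvature $a^3$ into slope $1+La$ and curvature
\[
a^2+La^3=a^2(1+La).
\]
This is at most the cube of the larger of the two slopes. It is therefore enough to follow the slope, and the recursion $a\mapsto 1+L_fa$ generates Eq.~\eqref{eq:G}.

\section{Recurrent neural networks}\label{sec:setup}

We work with the model and cost of \citet{ribeiro2020a}:
\begin{equation}\label{eq:model}
x_{t+1}=f(x_t,u_t;\theta),\qquad \hat y_t=g(x_t,u_t;\theta),\qquad
V=\frac1N\sum_{t=1}^N l(\hat y_t,y_t).
\end{equation}
The loss is the squared error $\|\hat y-y\|^2$ or the cross-entropy $-y^T\log\sigma(\hat y)-(1-y)^T\log(1-\sigma(\hat y))$, with $\sigma$ the element-wise logistic function. Vectors carry the Euclidean norm and matrices the operator norm.

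Let $\Omega=\Omega_x\times\Omega_u\times\Omega_\theta$ be compact and convex, with every input in $\Omega_u$. We regard $V$ as a function of $p=(x_0,\theta)$ on the set of \textit{confined} choices,
\[
\mathcal P_N=\{p\in\Omega_x\times\Omega_\theta:\ x_1,\dots,x_N\in\Omega_x\}.
\]
This set need not be open or convex. Bounds in $p$ imply the same bounds in $\theta$ for fixed $x_0$.

We keep two conventions from the original proof. First, the targets are bounded uniformly in time, and so are the outputs along one confined trajectory. The original statement assumes an invariant set in $\Omega$ in order to provide this trajectory.\footnote{The bound on the outputs is automatic if $g$ is continuous on $\Omega$. Some such convention is necessary: for $g=\theta$ and the squared error, $V'(\theta)=2\theta-\frac2N\sum_t y_t$ can grow arbitrarily fast if the targets are unbounded.} Second, whenever Jacobians are used, the Lipschitz constants of $f$ and $g$ bound their norms on $\Omega$. For continuous Jacobians this is automatic as soon as $\Omega_x\times\Omega_\theta$ has an interior point. Constants in $\bigO(\cdot)$ may depend on the model, on $\Omega$ and on these bounds, but not on $N$.

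\section{Smoothness of the cost function}

\subsection{Example: scalar RNN}\label{sec:example}

One neuron already displays all three regimes. For $L_f>0$, consider
\begin{equation}\label{eq:example}
x_{t+1}=L_f\,\phi(x_t\cos u_t+\theta\sin u_t),\qquad \hat y_t=x_t,\qquad \phi(s)=\frac{s}{1+s},
\end{equation}
on $\Omega=[0,L_f]\times[0,\pi/2]\times[0,1]$, with $x_0=0$ and all targets equal to one. At $\theta=0$ the state never moves. Nevertheless, for the inputs given in Section~\ref{sec:example-details}, the curvature $V''(0)$ grows exponentially in $N$ if $L_f>1$, grows quadratically if $L_f=1$, and stays bounded if $L_f<1$.

\subsection{Theoretical results}

The following is Theorem~1 of \citet{ribeiro2020a}, with one formula for each constant.

\begin{theorem}[\textbf{smoothness in all regimes}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that $f$ and $g$ are Lipschitz in $(x,\theta)$ on $\Omega$, with constants $L_f$ and $L_g$. For either loss:
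\begin{enumerate}
\item $V$ has a Lipschitz constant $L_V=\bigO(G_N)$ on $\mathcal P_N$.
\item If the Jacobians of $f$ and $g$ are Lipschitz in $(x,\theta)$ on $\Omega$ as well, then $\nabla V$ has a Lipschitz constant $L_V'=\bigO(G_N^3)$ on $\mathcal P_N$.
\end{enumerate}
That is,
\[
L_V=\begin{cases}\bigO(L_f^{N})&\text{if }L_f>1,\\ \bigO(N)&\text{if }L_f=1,\\ \bigO(1)&\text{if }L_f<1,\end{cases}
\qquad
L_V'=\begin{cases}\bigO(L_f^{3N})&\text{if }L_f>1,\\ \bigO(N^3)&\text{if }L_f=1,\\ \bigO(1)&\text{if }L_f<1.\end{cases}
\]
\end{theorem}
\begin{proof}
See Sections~\ref{sec:prelim} and~\ref{sec:proof-main}.
\end{proof}

\begin{obs}[\textbf{comparison with the original statement}]
Five of the six rates coincide with the original ones. The remaining rate, $\bigO(L_f^N)$, improves on $\bigO(L_f^{2N})$. The proof applies to any loss whose gradient is bounded and Lipschitz on bounded sets, uniformly over the targets.
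\end{obs}

The cubic bound is convenient but not tight. The next result, which plays no part in the proof of Theorem~\ref{thm:main}, shows how much it gives away.

\begin{theorem}[\textbf{worst-case rates}]\label{thm:sharp}
Under the respective hypotheses of Theorem~\ref{thm:main}, one can take
\[
L_V=\begin{cases}\bigO(L_f^{N}/N)&\text{if }L_f>1,\\ \bigO(\sqrt N)&\text{if }L_f=1,\\ \bigO(1)&\text{if }L_f<1,\end{cases}
\qquad
L_V'=\begin{cases}\bigO(L_f^{2N}/N)&\text{if }L_f>1,\\ \bigO(N^2)&\text{if }L_f=1,\\ \bigO(1)&\text{if }L_f<1.\end{cases}
\]
For every $L_f>0$ and either loss, the network in Eq.~\eqref{eq:example} attains these rates up to constant factors, with an input sequence that does not depend on $N$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-sharp} for the upper bounds and Section~\ref{sec:example-details} for the lower bounds.
\end{proof}

\section{Discussion}

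Three choices shorten the proof of Theorem~\ref{thm:main}. Appending $\theta$ to the state, a classical device, removes the separate estimates for derivatives in $x$ and in $\theta$. Noting that confined outputs lie in a fixed ball makes the loss an ordinary layer, so it needs no estimate of its own beyond its gradient. Most importantly, bounding the curvature by the cube of the slope bound leaves no second-order recursion to solve. What remains is one use of the product rule and the identity $G_{t+1}=1+L_fG_t$.

Both theorems concern the worst case. A particular network with $L_f>1$ may have a much smoother cost function than they allow.

\section{Related work}

Theorem~\ref{thm:main} is due to \citet{ribeiro2020a}, and \citet{ribeiro2020b} give its squared-error version for system identification. Like them, we propagate derivatives forward in time, as in \citet{williams1989}. For $\lambda$-contractive models, \citet{miller2019} prove that the gradient has a Lipschitz constant $\bigO((1-\lambda)^{-3})$. The cube of the geometric series is thus already present in their work for $\lambda<1$.

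The product-rule estimate for the curvature of a composition is standard; see, for instance, \citet[Theorem~3.1]{entesari2024}. \citet[Lemma~4.3]{roulet2020} and \citet{herrera2020} propagate slope and curvature through feedforward networks by coupled recursions, and the latter also give lower bounds that are exponential in the depth. For unrolled optimization algorithms, \citet{zhang2026} bound the trajectory and its Jacobian, insert these bounds in a recursion for Jacobian differences, and transfer the result to the cost (their Lemmas~4.2, 4.3 and~2.3). They also point out that the second-order exponent is twice the first-order one.

These recursive arguments are the closest to ours, and the upper bounds in Theorem~\ref{thm:sharp} follow their scheme. The contribution of Lemma~\ref{lem:layer} is an induction hypothesis with a single parameter, which replaces all three stages for every value of $L_f$.

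\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary material}\end{center}

\section{Computing the derivatives}

Write $f_t(x,\theta)=f(x,u_t;\theta)$, $g_t(x,\theta)=g(x,u_t;\theta)$ and $l_t=l(\cdot,y_t)$. The extended state $z_t=(x_t,\theta)$ is a function of $p\in\mathcal P_N$, and Eq.~\eqref{eq:model} becomes
\[
z_0=p,\qquad z_{t+1}=(f_t\circ z_t,\ \theta),\qquad V=\frac1N\sum_{t=1}^N l_t\circ g_t\circ z_t .
\]
Jacobians are denoted by $D$ and computed by the chain rule. For $p,q\in\mathcal P_N$, we put $\Delta h=h(p)-h(q)$ and $\delta=\|p-q\|$.

\section{Proofs}

\subsection{Preliminary results}\label{sec:prelim}

Let $K\ge2$ be a common Lipschitz constant of all $Df_t$ and $Dg_t$.

\begin{defin}[\textbf{regular map}]
A map $h$ on $\mathcal P_N$ is \emph{$a$-regular} if, for all $p,q\in\mathcal P_N$,
\begin{equation}\label{eq:regular}
\|\Delta h\|\le a\delta,\qquad \|Dh(p)\|\le a,\qquad \|\Delta Dh\|\le Ka^3\delta .
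\end{equation}
\end{defin}

\begin{lem}[\textbf{one layer}]\label{lem:layer}
Let $h$ be $a$-regular. On the range of $h$, let $F$ be $L$-Lipschitz, with $\|DF\|\le L$ and with $DF$ $K$-Lipschitz. Then $F\circ h$ and $(F\circ h,\theta)$ are $b$-regular for every $b\ge\max(a,1+La)$.
\end{lem}

\begin{proof}
We have $\|\Delta(F\circ h)\|\le La\delta$ and $\|D(F\circ h)\|\le La$. Moreover,
\begin{equation}\label{eq:product}
\Delta D(F\circ h)=\bigl[DF(h(p))-DF(h(q))\bigr]Dh(p)+DF(h(q))\,\Delta Dh,
\end{equation}
which has norm at most
\[
Ka\delta\cdot a+L\cdot Ka^3\delta=Ka^2(1+La)\,\delta\le Kb^3\delta .
\]
Appending the coordinate projection $\theta$ adds at most $\delta$, $1$ and $0$ to these three bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

At any time, the outputs of two confined trajectories differ by at most $L_g\operatorname{diam}\Omega$. One trajectory has bounded outputs, so all outputs lie in a ball independent of $N$. The gradient of $l_t$ is $2(\hat y-y_t)$ or $\sigma(\hat y)-y_t$. It is $2$-Lipschitz, and on this ball it is bounded by a constant $L_l$. Hence Lemma~\ref{lem:layer} applies to $l_t$ with $L=L_l$, as it does to $f_t$ and $g_t$ with $L=L_f$ and $L=L_g$.

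The identity $z_0$ is $1$-regular, $G_0=1$, and $G_{t+1}=1+L_fG_t\ge G_t$. By the lemma and induction, $z_t$ is $G_t$-regular, and so $G_N$-regular, for all $t\le N$. Apply the lemma twice more, to $g_t$ and to $l_t$, with $b=(1+L)a$; this is allowed because $a\ge1$. Each term $l_t\circ g_t\circ z_t$ is then $cG_N$-regular, where $c=(1+L_g)(1+L_l)$. So is their average $V$, which gives
\[
L_V=c\,G_N,\qquad L_V'=K(c\,G_N)^3 .
\]
The first inequality in Eq.~\eqref{eq:regular} was propagated using only Lipschitz continuity of the layers, so part~1 requires no differentiability of $f$ or $g$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: upper bounds}\label{sec:proof-sharp}

Following \citet{ribeiro2020a}, we use squared norms and set $S_t=(\sum_{j=0}^tL_f^{2j})^{1/2}$. From
\[
\|\Delta z_{t+1}\|^2\le L_f^2\|\Delta z_t\|^2+\delta^2,\qquad \|Dz_{t+1}\|^2\le L_f^2\|Dz_t\|^2+1,
\]
we get $\|\Delta z_t\|\le S_t\delta$ and $\|Dz_t\|\le S_t$. The first of these needs no differentiability. By Eq.~\eqref{eq:product}, $\|\Delta Dz_t\|\le\beta_t\delta$, where $\beta_0=0$ and $\beta_{t+1}=KS_t^2+L_f\beta_t$. Composing with $g_t$ and $l_t$ in the same way, we can take
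\begin{equation}\label{eq:sharp}
L_V=\frac{L_lL_g}{N}\sum_{t=1}^N S_t,\qquad
L_V'=\frac1N\sum_{t=1}^N\Bigl(KL_g^2S_t^2+L_l\bigl(KS_t^2+L_g\beta_t\bigr)\Bigr).
\end{equation}
Here $\beta_t=K\sum_{j<t}L_f^{t-1-j}S_j^2$. If $L_f>1$, then $S_t=\bigO(L_f^t)$ and $\beta_t=\bigO(\sum_{j<t}L_f^{t+j})=\bigO(L_f^{2t})$. If $L_f=1$, then $S_t=\sqrt{t+1}$ and $\beta_t=Kt(t+1)/2$. If $L_f<1$, both sequences are bounded. Substitution in Eq.~\eqref{eq:sharp} gives the stated rates. \qed

\begin{obs}[\textbf{growing outputs}]
The original proof only uses the weaker bound $\|\hat y_t\|=\bigO(S_t)$. Under that bound alone, Eq.~\eqref{eq:sharp} holds with $L_l=\bigO(S_N)$. The rates of Theorem~\ref{thm:sharp} are then multiplied by at most $S_N$, and they still imply all six original rates.
\end{obs}

\section{Scalar RNN example}\label{sec:example-details}

For $s\ge0$ we have $0\le\phi<1$, $0<\phi'\le1$ and $|\phi''|\le2$. Thus the transition in Eq.~\eqref{eq:example} keeps the state in $[0,L_f]$, is $L_f$-Lipschitz, and has a Lipschitz Jacobian. Choose $u_t\in[0,\pi/2]$ with $\sin u_t=1/S_t$.

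Let $d_t=\partial x_t/\partial\theta$ and $e_t=-\partial^2x_t/\partial\theta^2$, evaluated at $\theta=0$, where all states vanish. Then $d_0=e_0=0$. Since $\phi'(0)=1$ and $\phi''(0)=-2$,
\[
d_{t+1}=L_f(d_t\cos u_t+\sin u_t),\qquad
e_{t+1}=L_fe_t\cos u_t+2L_f(d_t\cos u_t+\sin u_t)^2 .
\]
If $d_t=\sqrt{S_t^2-1}$, then $\cos u_t=d_t/S_t$ and $d_t\cos u_t+\sin u_t=S_t$. Hence $d_{t+1}=L_fS_t=\sqrt{S_{t+1}^2-1}$, and this formula holds for all $t$ by induction. Also, $e_t\ge0$.

With target one, both losses satisfy $-l_t'(0)\ge\frac14$ and $l_t''(0)\ge\frac14$. Any Lipschitz constants of $V$ and $V'$ therefore obey
\[
L_V\ge|V'(0)|\ge\frac1{4N}\sum_{t=1}^Nd_t,\qquad
L_V'\ge V''(0)\ge\frac1{4N}\sum_{t=1}^N(d_t^2+e_t).
\]
For $L_f>1$, the lower bounds follow from $d_N\ge L_f^N$. For $L_f<1$, they follow from $d_t\ge L_f$ for $t\ge1$. For $L_f=1$, we have $d_t=\sqrt t$ and $\sqrt{t+1}\,e_{t+1}=\sqrt t\,e_t+2(t+1)^{3/2}$, so that
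\[
e_t=\frac2{\sqrt t}\sum_{j=1}^tj^{3/2}\ge\frac45t^2\qquad(t\ge1).
\]
This gives $L_V\ge\sqrt N/6$ and $L_V'\ge N^2/15$, and completes the proof of Theorem~\ref{thm:sharp}. \qed

\end{document}
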